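# Beyond Maximum Likelihood: Uniformly Better Noise Estimates for Multivariable Linear Systems with Known Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the noise realization from one open-loop trajectory of an unknown linear system with $n\ge2$ states, $m\ge0$ inputs, and Gaussian noise of known nonsingular covariance. Data-driven density steering uses the maximum likelihood estimate (MLE) for this task, although a trained estimator can be more accurate on its training system. We ask whether one estimator can have smaller mean-squared error than the MLE on *every* system, stable or not, at a fixed record length $T$. The answer is yes if $(n,m)\ne(2,0)$, for $T\ge3n+2m+3$ and almost every input sequence. The exception is real: for planar systems without inputs and $T\ge27$, the MLE is admissible. The improvement can also be large. Suppose that $n+m\ge4$, that the input is bounded and persistently exciting, and that a stable nominal system is given. For all large $T$, we construct an estimator that beats the MLE on every system and has normalized error below $1$ on the nominal one, where the error of the MLE tends to $n(n+m)$.

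## 1. Introduction

Control design from noisy data must account for the disturbances that acted while the data were collected. In the DUST framework of Pilipovsky and Tsiotras [1], these disturbances are estimated explicitly, and the density steering program is centered at the estimate. Two estimators are compared there. A neural network is more accurate than the MLE on the system used for training, but the MLE is retained, in part because it is not tied to one system [1, Secs. 4.2 and 8.1]. Is this trade-off necessary, or can one gain on a chosen system without losing on any other?

For a fixed regression design, the answer is classical. Least squares can be improved uniformly once there are three coefficients [2,3], and Brown [4] related this threshold to the transience of a diffusion. These theorems do not apply to a trajectory, because the regressors are generated by the noise being estimated. Conditioning on the regressors fixes every disturbance except the last.

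Shrinkage is nevertheless widely used for dynamical systems. Manton, Krishnamurthy and Poor [5] derived James–Stein recursive least squares from the Gaussian regression model, and Stein's theorem is invoked against flat priors for vector autoregressions [6]. Asymptotic risk improvements are known for regular parametric models [7] and for stationary autoregressions [8]. Finite-sample identification theory [9,10] bounds the error of least squares, but does not decide whether it can be reduced on all systems at once. We know of no published answer to this exact question.

### Contributions

All results assume $n\ge2$, a known noise covariance, and a fixed initial state and input sequence.

1. We derive an exact Stein identity for trajectory data. It converts a family of paths to infinity in parameter space into an estimator that dominates the MLE.
2. We determine when the MLE is admissible, for almost every input and $T$ above an explicit threshold. It is admissible exactly when $(n,m)=(2,0)$. Thus the four parameters of a planar system produce no Stein effect, but adding one input does.
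3. For $n+m\ge4$ and long records with bounded, persistently exciting inputs, we reduce the risk on any prescribed stable system from about $n(n+m)$ to less than $1$. The risk on every other system is also strictly reduced.

### Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Vertical stacking is $[\,\cdot\,;\cdot\,]$, the coordinate vectors are $e_i$, and the $i$th row of a signal $\zeta$ is $\zeta^{(i)}$. For $q\in\mathbb R^n$, let $\bar q=[q;0_m]$. The derivative of a function $g$ along a vector field $W$ is $Wg$. We set $\operatorname{cut}(s)=\min\{1,\max\{0,2-s\}\}$. Positive constants $c,C$ may change from line to line.

## 2. Problem Formulation

### 2.1 Problem Statement

Consider
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^n$, $n\ge2$, $u_t\in\mathbb R^m$, and independent $\xi_t\sim\mathcal N(0,\Sigma_\xi)$. As in [1, Sec. 5.2], $\Sigma_\xi\succ0$ is known. The initial state and the inputs are deterministic and known. The unknown $\Theta=[A\ B]$ ranges over all of $\mathbb R^{n\times r}$, where $r=n+m$, and it has $p=nr$ entries.

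Let $X_0,X_1,U,\Xi$ have columns $x_t,x_{t+1},u_t,\xi_t$, for $0\le t<T$. Define
$$S=[X_0;U],\qquad G=SS^\top,\qquad Z=X_1S^\top,\qquad P=S^\dagger S,$$
and denote the columns of $S$ by $s_t$. The MLE of [1] and the least-squares model are
$$\hat\Xi=X_1(I-P),\qquad \hat\Theta=X_1S^\dagger .$$
The risk of an estimator $\tilde\Xi$ is
$$\operatorname{Risk}_\Theta(\tilde\Xi)=\mathbb E_\Theta\|\Sigma_\xi^{-1/2}(\tilde\Xi-\Xi)\|^2 .$$
After a change of state coordinates, we may and do assume $\Sigma_\xi=I$. An estimator is *admissible* if no other has risk at most as large at every $\Theta$ and smaller at some $\Theta$.

**Problem 1.** For which $(n,m)$ is $\hat\Xi$ admissible?

**Problem 2.** Given a nominal $\Theta_0$, can the risk at $\Theta_0$ be made much smaller than that of $\hat\Xi$ without increasing the risk anywhere?

### 2.2 Problem Reformulation

A *correction* is a function $h$ of the data with $h=hP$. The estimator $\hat\Xi+h$ then satisfies the consistency relation of [1], since it is the residual of the model $\tilde\Theta=\hat\Theta-hS^\dagger$. Its loss equals $\|(\tilde\Theta-\Theta)S\|^2$, so our results also concern least-squares identification under in-sample prediction loss.

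Since $\Xi-\hat\Xi=\Xi P$, the reduction in risk is
$$\operatorname{Gain}_\Theta(h)=2\,\mathbb E_\Theta\langle h,\Xi\rangle-\mathbb E_\Theta\|h\|^2. \tag{1}$$
This is concave in $h$. The projector $P$ depends on $\Xi$, so we do not use the Gaussian law for $\Xi P$ in [1, App. F], which treats $P$ as fixed.

**Remark.** One case of Problem 1 is elementary. Suppose $n\ge3$ and $u_0\ne0$, and take $h=\epsilon\,x_1u_0^\top U/\|x_1\|^2$. Only $t=0$ contributes to $\mathbb E\langle h,\Xi\rangle$, and Gaussian integration by parts gives
$$\operatorname{Gain}_\Theta(h)=\big(2\epsilon(n-2)\|u_0\|^2-\epsilon^2\|U^\top u_0\|^2\big)\,\mathbb E_\Theta\|x_1\|^{-2}.$$
This is positive for small $\epsilon>0$. The argument says nothing about planar systems or systems without inputs, and its gain is $O(1/T)$ under persistent excitation.

## 3. A Stein Identity for Trajectory Data

### 3.1 Moving a Trial Model

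For a trial model $\vartheta=[A_\vartheta\ B_\vartheta]$, let $\zeta=\zeta_\vartheta=X_1-\vartheta S$. The map $X_1\mapsto\zeta$ is affine with determinant one. We use $\zeta$ as a coordinate on the data space.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{n\times T}$. When $G\succ0$, the likelihood $\varphi(\zeta_\vartheta)$, normalized to integrate to one over $\vartheta$, is
$$f_\vartheta=(2\pi)^{-p/2}(\det G)^{n/2}\exp\big(-\tfrac12\|(\hat\Theta-\vartheta)S\|^2\big).$$
A *cutoff* is a nonzero, compactly supported, Lipschitz function $\chi:\mathbb R^{n\times T}\to[0,1]$. Assuming $G\succ0$ on its support, define
$$\psi(\vartheta)=\mathbb E_\Theta[\chi(\zeta_\vartheta)^2f_\vartheta]=\int\chi(\zeta)^2\varphi(\zeta)f_\Theta\,d\zeta. \tag{2}$$
The equality follows from $f_\vartheta\varphi(\zeta_\Theta)=f_\Theta\varphi(\zeta_\vartheta)$. Without the cutoff, (2) is Eaton's Markov kernel [11].

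A dot denotes differentiation as $\vartheta$ moves with velocity $V$ while $\zeta$ stays fixed. From $\hat\Theta=\vartheta+\zeta S^\top G^{-1}$,
$$\dot{\hat\Theta}=V+(\zeta\dot S^\top-\zeta S^\top G^{-1}\dot G)G^{-1}. \tag{3}$$
Because $G$ moves, $\dot\psi$ contains terms quadratic in the unknown $\Theta$, whereas $\langle h,\Xi\rangle$ is affine in $\Theta$. We remove these terms by a further integration by parts. Call a smooth vector field $W$ a *transfer field for $(i,q)$* if
$$WG=0,\qquad WZ=e_i\bar q^\top .$$

**Lemma 1.** Suppose that, near the support of $\chi$, we have $G\succ0$ and $\dot S=\sum_j\bar q_ja_j$, with constant $q_j\in\mathbb R^n$ and smooth row vectors $a_j$. Let $W_{ij}$ be transfer fields for $(i,q_j)$, $1\le i\le n$. Set
$$\eta=\chi^2\dot{\hat\Theta}S+\sum_{i,j}e_i\Big[W_{ij}(\chi^2a_jS^\top)+\big(\operatorname{div}W_{ij}-\langle\zeta,W_{ij}\rangle\big)\chi^2a_jS^\top\Big]G^{-1}S. \tag{4}$$
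Then $\eta=\eta P$ does not depend on $\Theta$, and for every $\Theta$,
$$-\dot\psi=\mathbb E_\Theta[f_\vartheta\langle\eta,\Xi\rangle]. \tag{5}$$

**Proof.** Write $f=f_\Theta$, $E=\hat\Theta-\Theta$ and $w_j=Sa_j^\top$. Since $\dot G=\sum_j(\bar q_jw_j^\top+w_j\bar q_j^\top)$,
$$\dot f=-f\langle E,\dot{\hat\Theta}G\rangle+f\sum_j\big(n\,\bar q_j^\top G^{-1}w_j-\langle E\bar q_j,Ew_j\rangle\big).$$
The transfer property gives $W_{ij}E=e_i\bar q_j^\top G^{-1}$ and $W_{ij}f=-f\,e_i^\top E\bar q_j$. Hence
$$\dot f=-f\langle E,\dot{\hat\Theta}G\rangle+\sum_{i,j}\big[W_{ij}(f\,e_i^\top E)\big]w_j .$$
Integrate against $\chi^2\varphi$ and integrate the sum by parts. This gives $-\dot\psi=\int f\varphi\,\langle\eta,ES\rangle\,d\zeta$. Since $ES=\Xi P$, this is (5). ∎

### 3.2 Paths of Finite Resistance

The next lemma adapts the finite-energy flow criterion for transience [12].

**Lemma 2.** Let $\vartheta(\tau,\omega)$, $\tau\ge0$, be a measurable family of piecewise smooth paths, with $\omega$ in a space of finite positive measure. Suppose each path has a cutoff $\chi$ for which (5) holds along it. Assume that, for positive functions $\ell(\tau)$ and $v(\tau)$:

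- (a) $\|\eta\|\le\ell(\tau)\chi$.
- (b) $\iint v(\tau)F(\vartheta(\tau,\omega))\,d\tau\,d\omega\le C_0\int F(\vartheta)\,d\vartheta$ for all measurable $F\ge0$.
- (c) The resistance $\kappa_\infty=\int_0^\infty\ell^2/v\,d\tau$ is finite.
- (d) Each path tends to infinity. The supports of the cutoffs are uniformly bounded, and $cI\preceq G\preceq C(1+\|\vartheta\|)^CI$ on them.

Then there is a correction $h$ such that, for every $\Theta$,
$$\operatorname{Gain}_\Theta(h)\ge\frac1{C_0\kappa_\infty^2}\iint\frac{\ell^2}{v}\,\psi\,d\tau\,d\omega>0 .$$

**Proof.** Put $\kappa(\tau)=\int_0^\tau\ell^2/v$, and define the statistics
$$h_*=\iint\kappa f_\vartheta\,\eta\,d\tau\,d\omega,\qquad \Lambda=\iint\kappa' f_\vartheta\,\chi^2\,d\tau\,d\omega .$$
By Cauchy–Schwarz, (a), (b), and $\int f_\vartheta\,d\vartheta=1$,
$$\Big(\iint\kappa f_\vartheta\|\eta\|\Big)^2\le\kappa_\infty^2\,\Lambda\iint vf_\vartheta\le C_0\kappa_\infty^2\Lambda .$$
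By (d), $\hat\Theta-\vartheta=\zeta S^\dagger$ is bounded on the supports. Thus (2) gives
$$\psi\le C(1+\|\vartheta\|)^Ce^{-c\|\vartheta-\Theta\|^2}.$$
In particular, $\psi$ is bounded and tends to zero along each path. Therefore $\mathbb E_\Theta\Lambda<\infty$, Fubini's theorem applies, and
$$\mathbb E_\Theta\langle h_*,\Xi\rangle=-\iint\kappa\dot\psi=\iint\kappa'\psi=\mathbb E_\Theta\Lambda .$$
Insert $h=h_*/(C_0\kappa_\infty^2)$ in (1). ∎

### 3.3 Transfer Fields from Hankel Data

For a constant diagonal scaling $D\succeq I$, define
$$g_t=[D^{-1}s_{t-1};\,u_t;\,\zeta_{t-1};\,\zeta_t]\in\mathbb R^{3n+2m},\qquad \Gamma=\sum_{t=1}^{T-1}g_tg_t^\top .$$

**Lemma 3.** Suppose $\Gamma\succ0$. Let $\mathbf e_i=[0;0;0;e_i]$, let $\mu_t=g_t^\top\Gamma^{-1}\mathbf e_i$ for $1\le t<T$, and let $\mu_0=\mu_T=0$. Then $Wx_t=q\mu_t$ defines a transfer field for $(i,q)$, with
$$W\zeta_t=q\mu_{t+1}-A_\vartheta q\,\mu_t,\qquad \langle\zeta,W\rangle=-e_i^\top A_\vartheta q .$$

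**Proof.** We have $\sum_t\mu_tg_t=\mathbf e_i$. Together with $x_{t+1}=\vartheta s_t+\zeta_t$, this gives
$$\sum_t\mu_ts_{t-1}=\sum_t\mu_ts_t=0,\qquad\sum_t\mu_tx_{t+1}=e_i.$$
Differentiating $G=\sum s_ts_t^\top$ and $Z=\sum x_{t+1}s_t^\top$ proves the transfer property. The formula for $W\zeta_t$ follows from the definition of $\zeta$. The last identity follows from $\sum\mu_t\zeta_{t-1}=0$ and $\sum\mu_t\zeta_t=e_i$. ∎

## 4. Admissibility of the MLE

The following two theorems answer Problem 1.

**Theorem 4.** Let $n\ge2$, $(n,m)\ne(2,0)$, and $T\ge3n+2m+3$. For every $x_0$ and Lebesgue-almost every $U$, there is a correction $h$ such that
$$\operatorname{Risk}_\Theta(\hat\Xi+h)<\operatorname{Risk}_\Theta(\hat\Xi)\qquad\text{for all }\Theta\in\mathbb R^{n\times r}.$$
For $m=0$, the condition on $U$ is void.

**Proof.** See Appendix A.

**Theorem 5.** Let $(n,m)=(2,0)$ and $T\ge27$. For every $x_0$, the MLE is admissible.

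**Proof.** See Appendix B.

An informal count explains the dichotomy. Bring $\Theta$ to upper triangular form by rotating the state. Rotations form a compact set, and large eigenvalues are estimated so accurately that paths in those directions have infinite resistance. This leaves the $nm+n(n-1)/2$ entries above the diagonal. For $n\ge2$, their number is at least three except when $(n,m)=(2,0)$.

The count equals three for $(2,1)$ and $(3,0)$, and these cases are delicate. Enlarging one entry amplifies a state, which makes another entry easier to identify. Our paths therefore shrink the first entry each time the second has to grow.

## 5. Improvement on a Nominal System

We turn to Problem 2. If $m\ge1$, we assume that the input is bounded and persistently exciting of order three:
$$\sup_t\|u_t\|<\infty,\qquad \liminf_{T\to\infty}\lambda_{\min}\Big(\frac1T\sum_{t=2}^{T-1}[u_{t-2};u_{t-1};u_t][u_{t-2};u_{t-1};u_t]^\top\Big)>0. \tag{6}$$

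**Theorem 6.** Let $n\ge2$ and $n+m\ge4$. Fix $x_0$, an input satisfying (6), and $\Theta_0=[A_0\ B_0]$ with $A_0$ Schur stable. Then $\operatorname{Risk}_{\Theta_0}(\hat\Xi)\to n(n+m)$. For every sufficiently large $T$, there is a correction $h$ with
$$\operatorname{Risk}_{\Theta_0}(\hat\Xi+h)<1$$
and
$$\operatorname{Risk}_\Theta(\hat\Xi+h)<\operatorname{Risk}_\Theta(\hat\Xi)\qquad\text{for all }\Theta\in\mathbb R^{n\times r}.$$

**Proof.** See Appendix C.

The threshold on $T$ does not depend on the true system $\Theta$, which may be explosive. The correction has two parts. The first shrinks toward $\Theta_0$ and may lose $o(1/T)$ where it is switched off. The second comes from Lemma 2 and supplies a gain of order $1/T$ there.

## 6. Example

The benchmark of [1, Sec. 8] has
$$A=\tfrac12\begin{bmatrix}1&-1\\2&1\end{bmatrix},\qquad B=I_2,\qquad\Sigma_\xi=0.01I_2,$$
with independent uniform inputs. Our results apply conditionally on almost every draw of the initial state and inputs.

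The network in [1] was compared with the MLE at $T=15$. Since $3n+2m+3=13$, Theorem 4 gives an estimator at that length that beats the MLE on every system of these dimensions with this noise covariance.

The matrix $A$ has spectral radius $\sqrt3/2$, so it can also serve as $A_0$ in Theorem 6. For long records, the total mean-squared error on the benchmark then falls from about $0.08$ to below $0.01$, with no loss on any other $(A,B)$. These figures follow from the theorems; we have not simulated the estimators.

## 7. Discussion and Open Problems

Our estimators are defined by integrals over trial models, and we have not addressed their efficient computation. Theorem 4 does not quantify its gain. Theorem 6 has no explicit threshold on $T$ and does not cover $n+m=3$. The thresholds in Theorems 4 and 5 are not claimed to be optimal, and scalar systems are not treated.

Two further questions matter for density steering. The first is whether the dichotomy persists when $\Sigma_\xi$ is unknown. The second is whether the uncertainty sets of [1] can be recentered to increase their coverage on every system. A smaller mean-squared error does not by itself imply this.

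## 8. Conclusion

For multivariable systems with known noise covariance, generic inputs and sufficiently long records, the maximum likelihood noise estimate can be improved on all systems simultaneously, except in the planar case without inputs. Under the conditions of Theorem 6, most of its error on a chosen stable system can be removed at no cost elsewhere.

## Appendix A. Proof of Theorem 4

In this appendix, constants may depend on $T,x_0,U$.

### A.1 Common Setup

We use paths of the form $\vartheta=O\bar\vartheta\operatorname{diag}(O^\top,I_m)$, where $O$ is orthogonal and $\bar\vartheta=[\bar A\ \bar B]$ is upper triangular. Both $O$ and the diagonal entries $\lambda_i$ are constant along each path. Across paths, $O$ ranges over a small open set, with Haar measure, and the $\lambda_i$ range over small separated intervals.

On this set, the map $(O,\bar\vartheta)\mapsto\vartheta$ is injective, because the ordered eigenvalues determine $O$ up to column signs. Its Jacobian is a constant multiple of $\prod_{i<j}|\lambda_i-\lambda_j|$; see [13]. Indeed, for skew $\Omega$ and $i>j$, the $(i,j)$ entry of $\Omega\bar A-\bar A\Omega$ is $(\lambda_j-\lambda_i)\Omega_{ij}$ plus terms involving entries of $\Omega$ farther from the diagonal. It therefore suffices to check (b) of Lemma 2 in the coordinates $(O,\bar\vartheta)$.

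The model and the loss are invariant under rotation of the state. On each path we work in the rotated coordinates, with initial state $O^\top x_0$, and drop the bars.

We will find a scaling $D\succeq I$, polynomially bounded in $\|\vartheta\|$, and a fixed ball in $\zeta$ on which the following holds uniformly along all paths.

> **(H)** The least singular value of $D^{-1}S$ is bounded below. The quantities $D^{-1}S$, $D^{-1}\bar q_j$, $a_j/\|VD\|$ and $W_{ij}$ are bounded in $C^1$.

Take $\chi$ supported in that ball and substitute $S=D(D^{-1}S)$ in (3) and (4). This gives $\|\eta\|\le C\|VD\|\chi$, as well as the bounds on $G$ in (d). So (a) holds for any $\ell\ge C\|VD\|$.

### A.2 The Case $r\ge4$

Let the first row of $\vartheta$ be $(\lambda_1,e^\tau b^\top)$, for $\tau\ge\tau_0$. Here $b$ ranges over a small ball around $e_1\in\mathbb R^{r-1}$. All other upper triangular entries are constant along a path and range over small intervals near zero. Take $D=\operatorname{diag}(e^\tau,1,\dots,1)$.

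Write $s_t=[x_t^{(1)};z_t]$. The signal $z$ does not depend on $\tau$, and $y=e^{-\tau}x^{(1)}$ obeys
$$y_{t+1}=\lambda_1y_t+b^\top z_t+e^{-\tau}\zeta^{(1)}_t .$$
Thus $D^{-1}S$ depends smoothly on $\zeta$, the path parameters, and $e^{-\tau}$, including at $e^{-\tau}=0$. Also $\|VD\|\asymp e^\tau$, and $\dot S=\bar e_1a$, where $a$ has entries $e^\tau\sum_{k<t}\lambda_1^{t-1-k}b^\top z_k$.

Consider the limit in which $e^{-\tau}=0$, $b=e_1$, and the small entries vanish. For $t\ge3$,
$$g_t=[\zeta^{(2)}_{t-3};\ \zeta^{(2)}_{t-2};\dots;\zeta^{(n)}_{t-2};\ u_{t-1};\ u_t;\ \zeta_{t-1};\ \zeta_t]. \tag{7}$$
This vector lists consecutive lags of $n+m$ scalar signals. If these signals are unit impulses at suitably staggered times, then $[g_3\ \cdots\ g_{3n+2m+2}]$ is a permutation matrix. Its determinant is therefore a nonzero polynomial in $(\zeta,U)$.

For almost every $U$, it follows that $\Gamma\succ0$ at some $\zeta_*$. By continuity, $\Gamma\succeq cI$ near $\zeta_*$, once the parameter ranges are small and $\tau_0$ is large. Since $A_\vartheta e_1=\lambda_1e_1$ is bounded, Lemma 3 with $q=e_1$ gives (H).

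Condition (b) holds with $v=e^{(r-1)\tau}$, because a given vector belongs to the dilated ball only for a bounded length of time. With $\ell=Ce^\tau$, the resistance is a multiple of $\int e^{(3-r)\tau}d\tau<\infty$. Lemma 2 applies.

### A.3 The Case $r=3$

Here $(n,m)$ is $(2,1)$ or $(3,0)$. Write
$$\vartheta_{12}=(\lambda_1-\lambda_2)\beta,\qquad\vartheta_{13}=b,\qquad\vartheta_{23}=\sigma,$$
and set
$$\varrho=\beta\sigma+b,\qquad\alpha=\beta\sigma/\varrho,\qquad D=\operatorname{diag}(\varrho,\sigma,1).$$

**Step 1: paths.** Let $(\beta,b,\sigma)=(\omega_1e^{\gamma_1},\omega_2e^{\gamma_2},\omega_3e^{\gamma_3})$, with $\omega_i\in[1,2]$. The point $\gamma(\tau)$ moves at unit speed through
$$(k,3k,3k)\to(k,3k,k)\to(k+1,3k,k)\to(k+1,3k,3k+3)\to(k+1,3k+3,3k+3),$$
for $k=k_0,k_0+1,\dots$. In particular, $\beta,\sigma\to\infty$ and $\alpha\in[0,1]$.

This curve spends bounded time in every unit cube, so (b) holds with $v=e^{\gamma_1+\gamma_2+\gamma_3}$. When $\sigma$, $\beta$ or $b$ moves, $\|VD\|$ is of order $\sigma$, $\beta\sigma$ or $b$, respectively. The corresponding values of $\ell^2/v$ are of order
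$$\frac{\sigma}{\beta b},\qquad\frac{\beta\sigma}{b},\qquad\frac b{\beta\sigma}.$$
Each is $O(e^{-k})$ on its segments, and cycle $k$ has length $O(k)$. Hence the resistance is finite.

It remains to prove (H). From $\dot x_{t+1}=A_\vartheta\dot x_t+Vs_t$, we can write $\dot S=\bar q_1a_1+\bar q_2a_2$ with
$$q_1=\beta e_1,\qquad q_2=e_2.$$
By (8) below, the $a_j$ are affine in $\zeta$ with coefficients $O(\|VD\|)$. The fields of Lemma 3 have size of order $\beta$ for these $q_j$, so we need a different construction.

**Step 2: base point.** Let $z$ be the third row of $S$. Define $(R_jz)_t=\sum_{k<t}\lambda_j^{t-1-k}z_k$. We regard $R_j$ as a $T\times T$ matrix, and write the value at time $T$ as $\langle\pi_j,z\rangle$, where $(\pi_j)_t=\lambda_j^{T-1-t}$.

The identity $(\lambda_i-\lambda_j)R_iR_j=R_i-R_j$ gives, at all times up to and including $T$,
$$\begin{aligned}x^{(1)}&=\varrho(R_1-\alpha R_2)z+\beta(R_1-R_2)\zeta^{(2)}+R_1\zeta^{(1)}+O(\beta),\\ x^{(2)}&=\sigma R_2z+R_2\zeta^{(2)}+O(1).\end{aligned}\tag{8}$$
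The remainders come from the initial state and do not depend on $\zeta$.

*For $n=2$*, we have $z=u$. Take $\{\lambda_1,\lambda_2\}=\{1/2,1/3\}$. For almost every $u$, the seven vectors
$$u,\quad R_ju,\quad R_j^\top u,\quad\pi_j\qquad(j=1,2) \tag{9}$$
are independent. To see this, it suffices to test an impulse at $t=2$. On $t\ge3$, only $R_ju$ and $\pi_j$ are nonzero, and they are geometric sequences with four distinct ratios. The other three vectors are independent on $t\le2$.

Choose $\zeta_*^{(2)}$ outside the span of (9). Discarding another null set of inputs, label the eigenvalues so that $|\langle\pi_1,u\rangle|>|\langle\pi_2,u\rangle|$.

*For $n=3$*, take $\lambda=(1/2,1/3,1/4)$, and choose $O$ so that the third entry of $O^\top x_0$ vanishes. Then $z=R_3\zeta^{(3)}$. Let $\zeta_*^{(3)}=\iota$ be the unit impulse at $t=0$. The seven vectors
$$\iota,\quad R_j\iota,\quad\pi_j\qquad(j=1,2,3) \tag{10}$$
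are independent, since the last six are geometric with distinct ratios on $t\ge1$. Choose $\zeta_*^{(2)}$ outside their span. Here $\langle\pi_1,z\rangle>\langle\pi_2,z\rangle>0$.

In both cases, let $\zeta_*^{(1)}=0$. The vectors $z,R_1z,R_2z$ are independent at the base point. Take $k_0$ large and $(O,\lambda,\zeta)$ near that point. By (8), uniformly in $\alpha\in[0,1]$, the least singular value of $D^{-1}S$ is bounded below, and $|x_T^{(1)}|\ge c\varrho$.

**Step 3: a Lyapunov identity.** Put $K=\zeta S^\top=Z-\vartheta G$ and $N=x_Tx_T^\top-\zeta\zeta^\top$. Computing $X_1X_1^\top$ in two ways gives
$$N=x_0x_0^\top-X_0X_0^\top+\vartheta G\vartheta^\top+K\vartheta^\top+\vartheta K^\top .$$
Suppose that, for $q\in\{q_1,q_2\}$, a field $W$ satisfies
$$W(X_0U^\top)=0,\qquad WK=e_i\bar q^\top,\qquad WN=M:=e_i(A_\vartheta q)^\top+A_\vartheta q\,e_i^\top. \tag{11}$$
Then $Q=W(X_0X_0^\top)$ solves $A_\vartheta QA_\vartheta^\top=Q$. Since $A_\vartheta$ is stable, $Q=0$. Hence $W$ is a transfer field for $(i,q)$.

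**Step 4: coordinates for $N$.** Let $y_1=\pm\sqrt{N_{11}}$ have the sign of $x_T^{(1)}$. Define
$$y=Ne_1/y_1=[y_1;y'],\qquad\Pi=[-y'/y_1\ \ I_{n-1}],\qquad N'=-\Pi N\Pi^\top .$$
Since $-N'$ is the Schur complement of $N_{11}$, the pair $(y,N')$ is a smooth system of coordinates for $N$. Explicitly,
$$y=\Big(x_T-\frac{\zeta\zeta^\top e_1}{x_T^{(1)}}\Big)\Big(1-\frac{\|\zeta^{(1)}\|^2}{(x_T^{(1)})^2}\Big)^{-1/2}.$$
Let $\zeta'$ consist of rows $2,\dots,n$ of $\zeta$. Using $\sigma/\varrho\le1/\beta$ and $\Pi y=0$, we obtain the following estimates in $C^2$:
$$y=x_T+O(1/\varrho),\qquad \Pi=[O(1/\beta)\ \ I],\qquad N'=\zeta'\zeta'^\top+O(1/\beta). \tag{12}$$
The equation $WN=M$ is equivalent to
$$Wy=\frac{Me_1}{y_1}-\frac{M_{11}\,y}{2y_1^2},\qquad WN'=-\Pi M\Pi^\top .$$
Both right sides are bounded in $C^1$. For the first, use $M=O(\beta)$ and $|y_1|\ge c\varrho$. For the second, $A_\vartheta q=O(\beta)e_1+O(1)e_2$, so $\Pi A_\vartheta q$ is bounded in $C^1$.

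**Step 5: solving (11).** Let $D_1=\operatorname{diag}(\beta,1)$ if $n=2$, and $D_1=D$ if $n=3$. Define
$$\Phi(\zeta)=\big(KD^{-1},\ N',\ D_1^{-1}y,\ D_1^{-1}X_0U^\top\big),$$
where $N'$ takes values in the symmetric matrices and the last block is absent if $m=0$. By Step 4, (11) prescribes a value of $W\Phi$ that is bounded in $C^1$.

By (8) and (12), $d\Phi$ is bounded in $C^1$ and approaches a limit as $\beta,\sigma\to\infty$, uniformly in $\alpha$. We check that this limit is onto at the base point for each $\alpha\in[0,1]$. Components are listed up to an invertible linear recombination.

For $n=2$, the limit pairs $d\zeta^{(1)}$ with $u,R_1u,R_2u$. It pairs $d\zeta^{(2)}$ with the vectors (9) and $\zeta_*^{(2)}$. Both lists are independent.

For $n=3$, the limit is the differential of three groups of functions, in which $j=1,2,3$:

- The functions $\|\zeta^{(3)}\|^2$, $\langle\zeta^{(3)},R_j\zeta^{(3)}\rangle$ and $\langle\pi_j,\zeta^{(3)}\rangle$. Since $R_j^\top\iota=0$, their gradients are nonzero multiples of the vectors (10).
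- The functions $\|\zeta^{(2)}\|^2$, $\langle\zeta^{(2)},\zeta^{(3)}\rangle$ and $\langle\zeta^{(2)},R_j\zeta^{(3)}\rangle$. Their gradients in $\zeta^{(2)}$ are $2\zeta_*^{(2)}$, $\iota$ and $R_j\iota$.
- The functions $\langle\zeta^{(1)},R_j\zeta^{(3)}\rangle$. Their gradients in $\zeta^{(1)}$ are $R_j\iota$.

This Jacobian is block triangular with surjective diagonal blocks, so it is onto.

By continuity and compactness of $[0,1]$, $d\Phi$ is uniformly onto after shrinking the neighborhoods and increasing $k_0$. Applying $(d\Phi)^\dagger$ to the prescribed value of $W\Phi$ gives transfer fields bounded in $C^1$. This proves (H), and Lemma 2 completes the proof. ∎

## Appendix B. Proof of Theorem 5

We use Blyth's method in the form of Brown and Hwang [14]. Here $S=X_0$, and $G\succ0$ almost surely.

Suppose $\tilde\Xi$ is nowhere worse than $\hat\Xi$, and put $h=(\tilde\Xi-\hat\Xi)P=HS$. Then
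$$\|\tilde\Xi-\Xi\|^2=\|h-\Xi P\|^2+\|(\tilde\Xi-\hat\Xi)(I-P)\|^2. \tag{13}$$
It follows that $\mathbb E_A\|h\|^2\le8T$ and $\mathbb E_A\|h\|^2\le2\mathbb E_A\langle H,\Xi S^\top\rangle$.

The matrix $\Xi S^\top$ is the gradient of the log-likelihood in $A$. Multiply the last inequality by $g(A)^2$, where $g$ is Lipschitz and compactly supported. Integration by parts in $A$ and Cauchy–Schwarz give
$$\int g^2\,\mathbb E_A\|h\|^2\,dA\le16\,\mathcal E(g),\qquad \mathcal E(g)=\int\mathbb E_A\|\nabla g\,G^{-1/2}\|^2\,dA .$$
It suffices to construct $g_L\to1$ pointwise with $\mathcal E(g_L)\to0$. Fatou's lemma then gives $h=0$ almost everywhere, and (13) forces $\tilde\Xi=\hat\Xi$ almost everywhere.

**The test functions.** Let $\lambda_1,\lambda_2$ be the eigenvalues of $A$, with $|\lambda_1|\ge|\lambda_2|$. Put
$$a=\operatorname{tr}A,\qquad d=\det A,\qquad w=(A_{12}-A_{21})/2,\qquad \rho=\max\{|\lambda_1|,2|d|^{1/2}\}.$$
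For $L\ge1$, define
$$g_L=\operatorname{cut}(\rho/L)\operatorname{cut}(|w|/R),\qquad R=L^{29/4}.$$

The symmetric traceless part of $A$ is a point in a plane, with squared polar radius $a^2/4+w^2-d$. Hence $g_L$ has compact support. Polar coordinates also show that the image of Lebesgue measure under $A\mapsto(a,d,w)$ has bounded density. On the support of $g_L$,
$$|a|\le4L,\qquad |d|\le L^2,\qquad |w|\le2R.$$
Where $\rho=|\lambda_1|>0$, we have $|\lambda_2|\le|\lambda_1|/4$, so $\lambda_1$ is simple. Therefore $\rho$ is locally Lipschitz where it is positive, and $g_L$ is Lipschitz.

**A crude bound.** Fix $A$ in the support. Let $\|v^\top X_0\|=1$ and $y_t=v^\top x_t$. The Cayley–Hamilton theorem gives
$$y_{t+2}-ay_{t+1}+dy_t=v^\top\xi_{t+1}+v^\top(A-aI)\xi_t .$$
Use this for $t=0,2,\dots,24$. The columns $[\xi_{t+1};\xi_t]$ form a $4\times13$ standard Gaussian matrix. If $\varsigma$ is its least singular value, then
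$$\|v\|+\|v^\top(A-aI)\|\le CL^2/\varsigma. \tag{14}$$
The diagonal entries of the inverse Gram matrix of this Gaussian matrix are reciprocals of chi-square variables with ten degrees of freedom. Thus $1/\varsigma$ has all moments of order below ten, and
$$\Omega=(1+1/\varsigma)(1+\|\xi_{T-2}\|)$$
has a finite sixth moment. In particular, (14) gives $\mathbb E_A\operatorname{tr}G^{-1}\le CL^4$.

Now suppose $L\le\rho\le2L$. We discard the null set where the eigenvalues coincide or the two terms defining $\rho$ are equal. We have
$$\nabla\lambda_1=\frac{(A-\lambda_2I)^\top}{\lambda_1-\lambda_2},\qquad\nabla d=(aI-A)^\top.$$
On either branch of $\rho$, (14) yields
$$\|\nabla\rho\,v\|\le C\Omega L^2. \tag{15}$$

**A finer bound.** Write $A-\lambda_2I=b_1l_1^\top$, where $l_1$ is a unit left eigenvector for $\lambda_1$, possibly complex. Then
$$\|v^\top(A-\lambda_2I)\|\,|l_1^\top x_{T-2}|=|y_{T-1}-\lambda_2y_{T-2}-v^\top\xi_{T-2}|\le C\Omega L^2 .$$
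The same holds with the indices exchanged. On the branch $\rho=2|d|^{1/2}$, both eigenvalues have modulus at least $L/4$. On both branches, therefore,
$$\|\nabla\rho\,v\|\le\frac{C\Omega L^2}{|\lambda_1-\lambda_2|}\sum_{j:\,|\lambda_j|\ge L/4}|l_j^\top x_{T-2}|^{-1}. \tag{16}$$

The variable $\lambda_j^{3-T}l_j^\top x_{T-2}$ equals $l_j^\top\xi_0$ plus an independent Gaussian term. Its real or imaginary part has variance at least $1/2$. Hence $\mathbb E|l_j^\top x_{T-2}|^{-3/4}\le CL^{-3(T-3)/4}$ for the indices in (16).

Combine (15) and (16) using $\min\{1,s\}^2\le s^{1/2}$, and take the supremum over $v$. Hölder's inequality with exponents $3$ and $3/2$ gives
$$\mathbb E_A\|\nabla\rho\,G^{-1/2}\|^2\le CL^{4-(T-3)/2}|a^2-4d|^{-1/4}\le CL^{-8}|a^2-4d|^{-1/4}.$$
The integral of $|a^2-4d|^{-1/4}$ over the range of $(a,d)$ is $O(L^{5/2})$. Consequently,
$$\mathcal E(g_L)\le C\big(L^{-2}L^{-8}L^{5/2}R+R^{-2}L^4L^3R\big)=O(L^{-1/4}).\qquad∎$$

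## Appendix C. Proof of Theorem 6

Constants here do not depend on $T$ or on the true system $\Theta$. Note that $p\ge8$. Fix $\alpha<2(p-2)$, as close to $2(p-2)$ as Step 5 requires. Choose $\nu>0$ with
$$(1+2\nu)\alpha\le2(p-2-\nu). \tag{17}$$

**Step 1: paths and cutoff.** The starting points of the paths in A.2 contain an open set of stable systems, and the set of stable systems is open and connected. A small ball $\mathcal B$ around $\Theta_0$ can therefore be translated into that open set through stable systems.

For each point of $\mathcal B$, use the path that waits for one time unit, follows this translation for one time unit, and then continues as in A.2. On the first two stages, take $D=I$, $v=1$ and $q_j=e_j$ for $1\le j\le n$. On all stages, use the fields of Lemma 3. Condition (b) holds with $C_0$ independent of $T$, and the vectors $q_j$ and $A_\vartheta q_j$ are bounded.

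In this step and the next, $\mathbb E$ refers to standard Gaussian $\zeta$. For large $T$,
$$\mathbb E\Gamma\succeq cTI \tag{18}$$
along all paths. On the first two stages, $(x_{t-1},\zeta_{t-1},\zeta_t)$ has bounded second moments and covariance at least $I$ for $t\ge2$. The remaining entries of $g_t$ are deterministic and persistently exciting, so (18) holds there.

On the last stage, (18) holds in the limit (7), by (6). It persists nearby, uniformly in $T$, because the impulse responses depend continuously on the parameters in $\ell^1$. We choose the parameter ranges and $\tau_0$ in A.2 accordingly.

For $0<\varrho<1$, let $\mathcal F$ be the class of scalar signals
$$y_t=y_t^0+\sum_{k=0}^t\gamma_k^\top[\zeta_{t-k};u_{t-k}],\qquad |y_k^0|,\ \|\gamma_k\|\le\varrho^k,$$
with deterministic coefficients. The scaled state matrices lie in a compact set of stable matrices. Hence, for a common $\varrho$, all entries of $g_t$, $D^{-1}s_t$, $\zeta_t$ and $a_j/\|VD\|$ are bounded multiples of signals in $\mathcal F$. Define
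$$\Delta(\zeta)=\max_{t_0\in\{0,1\}}\ \sup_{y,y'\in\mathcal F}\frac1T\Big|\sum_{t=t_0}^{T-1}(y_ty_t'-\mathbb Ey_ty_t')\Big|,\qquad\chi=\operatorname{cut}(T^{1/4}\Delta).$$

Each centered sum of lagged products of $[\zeta;u]$ has $L^2$ norm $O(\sqrt T)$, uniformly in the lags. The terms involving $y^0$ contribute $O(1)$ in mean. Summing the geometric weights gives $\mathbb E\Delta=O(T^{-1/2})$.

On the support of $\chi$, we have $\|\zeta\|\le C\sqrt T$. On any ball of such a radius, $\Delta$ has Lipschitz constant $O(T^{-1/2})$. Thus, for large $T$, $\chi$ is a cutoff with Lipschitz constant $O(T^{-1/4})$.

**Step 2: the size of $\eta$.** On the support of $\chi$, we have $\Gamma=\mathbb E\Gamma+O(T^{3/4})$. Hence the eigenvalues of $\Gamma$ and $D^{-1}GD^{-1}$ are of order $T$, and each field of Lemma 3 satisfies $\|W\|=O(T^{-1/2})$.

Compute the divergence in the coordinates $x_t$. Moving $x_t$ in direction $q$ changes $g_t$ at rate $[0;0;q;-A_\vartheta q]$. It changes $g_{t\pm1}$ at a bounded rate and leaves the other $g_k$ unchanged. Therefore
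$$\operatorname{div}W=(T-1)[0;0;q;-A_\vartheta q]^\top\Gamma^{-1}\mathbf e_i+O\big(\|\Gamma^{-1}\|^2\operatorname{tr}\Gamma\big).$$
Since $\zeta_t$ is centered and independent of the other blocks of $g_t$, we have $(\mathbb E\Gamma)\mathbf e_i=(T-1)\mathbf e_i$. Thus $(T-1)\Gamma^{-1}\mathbf e_i=\mathbf e_i+O(T^{-1/4})$. Lemma 3 now gives the cancellation
$$\operatorname{div}W-\langle\zeta,W\rangle=O(T^{-1/4}).$$

The other factors in (4) satisfy
$$a_jS^\top D^{-1}=O(T\|VD\|),\qquad W(a_jS^\top D^{-1})=O(\|VD\|),\qquad W\chi=O(T^{-3/4}).$$
In (3), both $\zeta S^\top D^{-1}$ and $\zeta a_j^\top/\|VD\|$ have mean zero, so they are $O(T^{3/4})$ on the support. Since $\|DG^{-1}S\|=O(T^{-1/2})$, we conclude that
$$\|\eta-\chi^2VS\|\le CT^{1/4}\|VD\|\,\chi. \tag{19}$$

**Step 3: a gain on every system.** By (19), Lemma 2 applies with $\ell=C\sqrt T$ on the first two stages and $\ell=C\sqrt T e^\tau$ on the last. The resistance is $O(T)$. Keeping only the waiting stage in its conclusion, we obtain a correction $h_0$ with
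$$\operatorname{Gain}_\Theta(h_0)\ge\frac cT\int_{\mathcal B}\psi(\vartheta)\,d\vartheta\qquad\text{for all }\Theta. \tag{20}$$

**Step 4: shrinkage.** Let $\bar G=\mathbb E_{\Theta_0}G$ and $\theta=(\vartheta-\Theta_0)\bar G^{1/2}$. Define a velocity field by
$$V(\vartheta)=J(\theta)\bar G^{-1/2},\qquad J(\theta)=\alpha\,\theta\,w(\|\theta\|),$$
$$w(s)=\frac{\min\{1,(T^{1/4}/s)^\nu\}}{T^{-1}+s^2}\,\operatorname{cut}\Big(\frac{s}{\delta\sqrt T}\Big).$$
Here $\delta>0$ is fixed and small enough that $V$ is supported inside $\mathcal B$. Direct differentiation gives
$$\operatorname{div}V=\operatorname{div}J\ge\alpha(p-2-\nu)w-CT^{-1-\nu/4},\qquad\|J\|^2\le\alpha^2w. \tag{21}$$

For $\vartheta\in\mathcal B$ and $\chi(\zeta_\vartheta)>0$, we have $G=\bar G+O(T\|\vartheta-\Theta_0\|+T^{3/4})$. If $\mathcal B$ is small and $T$ is large, then $G\preceq(1+\nu)\bar G$ there. By (19),
$$\|\eta\|^2\le(1+2\nu)\chi^2\|J\|^2 .$$

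Set $h_1=\int_{\mathcal B}f_\vartheta\,\eta\,d\vartheta$. Lemma 1 and integration by parts in $\vartheta$ give
$$\mathbb E_\Theta\langle h_1,\Xi\rangle=\int_{\mathcal B}\psi\operatorname{div}V\,d\vartheta.$$
Jensen's inequality gives
$$\|h_1\|^2\le(1+2\nu)\int_{\mathcal B}f_\vartheta\,\chi^2\|J\|^2\,d\vartheta. \tag{22}$$
Combining these with (17) and (21),
$$\operatorname{Gain}_\Theta(h_1)\ge-CT^{-1-\nu/4}\int_{\mathcal B}\psi\,d\vartheta\qquad\text{for all }\Theta .$$

Put $h=(1-\epsilon)h_1+\epsilon h_0$, with $\epsilon=T^{-\nu/8}$. The last bound and (20) contain the same positive factor $\int_{\mathcal B}\psi$. By concavity, $\operatorname{Gain}_\Theta(h)>0$ for all $\Theta$ simultaneously once $T$ is large.

**Step 5: the risk at $\Theta_0$.** Under $\Theta_0$, we have $\bar G^{-1/2}G\bar G^{-1/2}\to I$ in probability. The martingale central limit theorem shows that $Y_T=(\hat\Theta-\Theta_0)\bar G^{1/2}$ converges in law to a standard Gaussian $Y\in\mathbb R^{n\times r}$.

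The variables $\|\Xi P\|^2$ are uniformly integrable. On $\{G\succeq\bar G/2\}$, they are at most $2\|\Xi S^\top\bar G^{-1/2}\|^2$. This is a nonnegative Gaussian polynomial of degree four with mean $2p$, so all its moments are bounded. The complementary event has probability $O(T^{-k})$ for every $k$, by the same equivalence of moments applied to $(G-\bar G)/\sqrt T$. On that event, use $\|\Xi P\|\le\|\Xi\|$. It follows that $\operatorname{Risk}_{\Theta_0}(\hat\Xi)\to p$.

In the coordinate $\theta$, the measure $f_\vartheta\,d\vartheta$ is Gaussian with mean $Y_T$ and covariance tending to the identity. Its density is uniformly bounded whenever $\chi(\zeta_\vartheta)>0$ for some $\vartheta\in\mathcal B$. Since $\|J\|\le\alpha/\|\theta\|$ and $p>2$, (22) shows that $\|h_1\|\le C$.

Fix $R>0$. With probability tending to one, $\chi(\zeta_\vartheta)=1$ for all $\|\theta\|\le R$. Indeed, $\|\zeta_\vartheta-\Xi\|\le CR$ there, $\Delta(\Xi)=O_{\mathbb P}(T^{-1/2})$, and $\Delta$ has local Lipschitz constant $O(T^{-1/2})$. The region $\|\theta\|>R$ contributes $O(1/R)$ to $h_1$. Hence (19) gives
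$$h_1=\big(k(Y_T)+o_{\mathbb P}(1)\big)\bar G^{-1/2}S,\qquad k(y)=\alpha\,\mathbb E\frac{y+Y'}{\|y+Y'\|^2}.$$
Here and below, $Y',Y''$ are independent copies of $Y$.

By symmetry between $Y$ and $Y'$, we have $\mathbb E\langle Y,k(Y)\rangle=\alpha/2$. Uniform integrability now yields
$$\operatorname{Risk}_{\Theta_0}(\hat\Xi+h_1)\to\mathbb E\|Y-k(Y)\|^2=p-\alpha+\alpha^2\mathcal I,$$
where
$$\mathcal I=\frac12\,\mathbb E\frac{\langle Y_1,Y_2\rangle}{\|Y_1\|^2\|Y_2\|^2},\qquad Y_1=\frac{Y+Y'}{\sqrt2},\quad Y_2=\frac{Y+Y''}{\sqrt2}.$$

The standard Gaussians $Y_1,Y_2$ have entrywise correlation $1/2$, so
$$\mathbb E\big[\langle Y_1,Y_2\rangle e^{-(s\|Y_1\|^2+t\|Y_2\|^2)/2}\big]=\frac p2\Big(1+s+t+\frac34st\Big)^{-p/2-1}.$$
Integrate over $s,t>0$ and use $1+3s/4\ge(1+s)^{3/4}$. This gives
$$\mathcal I=\frac18\int_0^\infty\frac{(1+s)^{-p/2}}{1+3s/4}\,ds\le\frac1{4p-2}.$$
At $\alpha=2(p-2)$, therefore,
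$$p-\alpha+\alpha^2\mathcal I\le\frac{p+4}{2p-1}\le\frac45 .$$
Choose $\alpha<2(p-2)$ so that the limiting risk is below $9/10$. By convexity and (20),
$$\operatorname{Risk}_{\Theta_0}(\hat\Xi+h)\le(1-\epsilon)\operatorname{Risk}_{\Theta_0}(\hat\Xi+h_1)+\epsilon\operatorname{Risk}_{\Theta_0}(\hat\Xi)<1$$
for all large $T$. ∎

## References

[1] J. Pilipovsky, P. Tsiotras, DUST: A framework for data-driven density steering, arXiv:2408.02777.

[2] C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, Proc. Third Berkeley Symposium, 1956.

[3] W. James, C. Stein, Estimation with quadratic loss, Proc. Fourth Berkeley Symposium, 1961.

[4] L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971).

[5] J. H. Manton, V. Krishnamurthy, H. V. Poor, James–Stein state filtering algorithms, IEEE Trans. Signal Process. 46 (1998).

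[6] D. Giannone, M. Lenza, G. E. Primiceri, Prior selection for vector autoregressions, Rev. Econ. Statist. 97 (2015).

[7] B. E. Hansen, Efficient shrinkage in parametric models, J. Econometrics 190 (2016).

[8] F. Tanaka, F. Komaki, A superharmonic prior for the autoregressive process of the second-order, J. Time Ser. Anal. 29 (2008).

[9] T. Sarkar, A. Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, ICML, 2019.

[10] Y. Zhou, S. Tu, CLT-optimal parameter error bounds for linear system identification, arXiv:2604.21270.

[11] M. L. Eaton, A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains, Ann. Statist. 20 (1992).

[12] T. Lyons, A simple criterion for transience of a reversible Markov chain, Ann. Probab. 11 (1983).

[13] A. Edelman, The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law, J. Multivariate Anal. 60 (1997).

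[14] L. D. Brown, J. T. Hwang, A unified admissibility proof, in: Statistical Decision Theory and Related Topics III, Academic Press, 1982.
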